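\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,mathtools,amssymb,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\title{On the Heating of Hamiltonian Monte Carlo\\ by Randomized Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
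\maketitle

\begin{abstract}
Hamiltonian Monte Carlo is accelerated by lowering its dissipation, but dissipation is also what removes the noise of a randomized integrator. We determine the trade-off for integrators of randomized midpoint type. At every low dissipation and every stepsize, they need $\Omega((\kappa^2d/\epsilon)^{1/3})$ steps to sample a Gaussian with condition number $\kappa$ to total variation error $\epsilon$, so the $\sqrt\kappa$ rate is out of their reach. A randomized Verlet integrator attains this bound up to one logarithm, for all strongly convex, smooth potentials and all $\epsilon\ge1/(\kappa\sqrt d)$, from a cold start and without accept/reject correction. The best previous accelerated bound for a randomized midpoint sampler was $\tilde\cO(\kappa^{5/6}d^{1/3}\epsilon^{-2/3})$.
\end{abstract}

\section{Introduction}
Hamiltonian Monte Carlo (HMC) \cite{duane} samples from $\pi_x\propto e^{-f}$ on $\R^d$ by following
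\[dx_t=v_t\,dt\qquad dv_t=-\nabla f(x_t)\,dt\]
and occasionally refreshing the velocity, $v\gets\eta v+\sqrt{1-\eta^2}\,\zeta$ with $\zeta\sim\cN(0,I_d)$. We assume that $f\in C^2$ and $\mu I\preceq\nabla^2f\preceq LI$, and write $\kappa=L/\mu$.

Jiang \cite{jiang} examines two ways of improving this sampler. The first is to lower the \emph{dissipation} $\gamma$, which is the refreshment rate times $1-\eta^2$. On quadratics, going from $\gamma\asymp\sqrt L$ to $\gamma\asymp\sqrt\mu$ saves a factor $\sqrt\kappa$. The second is to use a randomized integrator, which evaluates the force at a random time within each step. The first is studied there with the exact flow, and the second over a single step. Used together they compete, since the integrator injects noise that only refreshment removes. We ask: \emph{how little dissipation can a randomized integrator tolerate, and how much of the $\sqrt\kappa$ speed-up survives?}

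For stepsize $h$, the answer is governed by the ratio of heating to dissipation,
\begin{equation}\label{eqn:theta}
\theta:=\frac{dL^2h^3}{\gamma}\,.
\end{equation}
To see why, take $d$ oscillators with curvature $L$. Each step changes their variance by a common random factor $1+\cO(Lh^2)$. The dynamics remembers $1/(\gamma h)$ steps, so the variance has mean square fluctuation $L^2h^3/\gamma$. With $d$ coordinates, a mean square fluctuation of $1/d$ is already visible. Keeping $\theta\le\epsilon$ at $\gamma\asymp\sqrt\mu$ costs $1/(\gamma h)\asymp(\kappa^2d/\epsilon)^{1/3}$ steps per relaxation time.

We prove that this calculation is sharp in both directions.
\begin{itemize}
\item On a Gaussian target, every integrator of randomized midpoint type incurs total variation error $\Omega(\min\{1,\theta\})$ and needs $\Omega((\kappa^2d/\epsilon)^{1/3})$ steps, for all $\gamma\le c\sqrt L$. Larger dissipation costs $\Omega(\kappa)$ steps (Proposition \ref{prop:lower}).
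\item For every $f$ as above and all $\gamma\le c\sqrt\mu$, one such integrator has limiting error $\cO(\theta+Lh^2\sqrt d)$ (Proposition \ref{prop:upper}). For $\epsilon\ge1/(\kappa\sqrt d)$ it needs $\cO((\kappa^2d/\epsilon)^{1/3}\log(\kappa d/\epsilon))$ gradient queries (Corollary \ref{cor:cost}).
\end{itemize}
The main tool for the upper bound is Lemma \ref{lem:heat}. Although one step can add $\Theta(dL^2h^4)$ to the mean energy, its effect on relative entropy is controlled by the \emph{square} of this quantity. The proof needs no Brownian noise along the trajectory and no third derivatives of $f$.

\subsection{Related Work}
The randomized midpoint method is due to Shen and Lee \cite{shenlee}, and its HMC counterpart, the stratified Monte Carlo (sMC) integrator, to Bou-Rabee and Marsden \cite{smc}. For under-damped Langevin at low friction, Altschuler, Chewi and Zhang \cite{acz} proved a bound of $\tilde\cO(\kappa^{5/6}d^{5/3}\epsilon^{-2/3})$ for a randomized midpoint scheme, and asked whether $\kappa^{5/6}$ can be improved to $\kappa^{1/2}$. Combined with \cite{lilu}, their analysis gives $\tilde\cO(\kappa^{5/6}d^{1/3}\epsilon^{-2/3})$ in total variation; see the account in \cite{luluo}. The Poisson midpoint method reaches $\epsilon^{-1/3}$ in $W_2$ for small $\epsilon$, with a factor $\kappa^{7/6}$ \cite{poisson}.

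Closest to our lower bound is the work of Chen, Chewi, Lu and Zhang \cite{midpoint}. They identified the shared random variance described above and deduced an $\Omega(d^{1/3}\epsilon^{-1/3})$ bound in $W_2$, at bounded $\kappa$ and friction $2\sqrt L$. They do not treat smaller friction, and leave matching upper bounds for the randomized midpoint method open. We add the dependence on the dissipation, which produces the exponent $2/3$, and an upper bound matching in all three parameters.

Accelerated entropy decay was proved by Lu \cite{lu} for under-damped Langevin, and in \cite{mw,mitra} for randomized HMC \cite{rhmc} with the exact flow. Bou-Rabee \cite{persist} discretized Lu's argument for a deterministic splitting under a Lipschitz Hessian. The optimal transport test function in Section \ref{sec:diss} is Lu's, and our averaging along the trajectory is close to \cite{mitra}.

Our results settle the cost of a family of unadjusted integrators, and are not a record among all samplers. Rejection-based simulation achieves $\tilde\cO(\kappa^{2/3}d^{1/3})$ with polylogarithmic dependence on $1/\epsilon$ \cite{fors}, and a multi-stage method achieves $\tilde\cO(\kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4})$ \cite{picard}.

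\section{Randomized Midpoint Discretization}
For $z=(x,v)$, let $\hat x_s(z)=x+sv-\frac{s^2}{2}\nabla f(x)$ be the predicted path. Draw independently $\zeta_1,\zeta_2\sim\cN(0,I_d)$ and \emph{quadrature times} $\tau_1,\tau_2\in[0,h]$ with densities $p_1(s)=2(h-s)/h^2$ and $p_2(s)=2s/h^2$. The \emph{randomized Verlet} step queries the gradient at $y_j=\hat x_{\tau_j}(z)+h\zeta_j$ and moves to
\begin{equation}\label{eqn:step}
\Psi_y(z)=\Big(x+hv-\frac{h^2}{2}\nabla f(y_1),\;\; v-\frac h2\nabla f(y_1)-\frac h2\nabla f(y_2)\Big)\,.
\end{equation}
It uses three gradients. Velocity Verlet is the case $\tau_1=0$, $\tau_2=h$, $\zeta_j=0$. The step borrows from both the nested and the symmetrized updates of \cite{jiang}. Non-uniform quadrature times appear in \cite{rrkn,acz}, and Gaussian perturbation of query points in \cite{chatterji,picard}.

\begin{algorithm}[H]
\caption{Randomized HMC with a randomized integrator}\label{alg}
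\begin{algorithmic}
\Require Initial $x_0\sim\rho_0$, stepsize $h$, dissipation $\gamma$ with $a:=\gamma h\le1$, number of iterations $K$
\For{$k=1,\dots,K$}
\State Draw $v,\zeta_0\sim\cN(0,I_d)$, $t\sim\mathrm{Unif}(0,h)$, and $n\ge0$ with $\mathbb P(n=j)=a(1-a)^j$
\State Apply $n$ integrator steps to $(x_{k-1},v)$, and call the result $z=(x,\tilde v)$
\State Closing move: $x_k=\hat x_t(z)-\frac{h^2}{2}\nabla f(x)+h\zeta_0$
\EndFor
\State\Return $x_K\sim\rho_K$
\end{algorithmic}
\end{algorithm}
The closing move stops at a uniform time within the last step and adds one over-damped Langevin increment. Counting it as a step, the expected number of steps is $N=K/a$.

The lower bound also covers the \emph{damped sampler}. It starts from $\rho_0\otimes\cN(0,I_d)$ and takes $N$ integrator steps, each followed independently with probability $p$ by a refreshment with parameter $\eta\in[0,1)$. Its dissipation is $\gamma=p(1-\eta^2)/h$, and again we set $a=\gamma h$.

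\section{Quadratic Potentials}\label{sec:quad}
Let $f(x)=\frac12\sum_i\sigma_ix_i^2$ and $\rho_0=\cN(0,I_d/L)$. For a coordinate with curvature $\sigma$, put $u=(\sqrt\sigma x,v)$ and $w=h\sqrt\sigma$. The exact flow multiplies $u$ by $R_w=\left[\begin{smallmatrix}\cos w&\sin w\\-\sin w&\cos w\end{smallmatrix}\right]$. We call an integrator \emph{of midpoint type} if it acts on each coordinate as $u\mapsto Mu+B\zeta$, where
\begin{equation}\label{eqn:type}
M=R_w+w^2sA+\cO(w^3),\qquad \det\E M=1+\cO(w^4),\qquad B=\cO(w^2)\,.
\end{equation}
Here $\zeta$ is standard normal and independent across coordinates, and $B$ depends only on $w$. The matrix $M$ depends on $w$ and on the quadrature times, which are redrawn at each step and shared by all coordinates. The scalar $s$ is a bounded, centered function of those times with positive variance, and $A$ is a fixed diagonal matrix that is not a multiple of $I$. Direct expansion gives the following examples, where $\tau\sim\mathrm{Unif}(0,h)$.
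\begin{center}
\begin{tabular}{l||c|c}
\hline
Integrator & $s$ & $A$\\ \hline\hline
sMC \cite{smc} & $\tau/h-1/2$ & $\diag(0,-1)$\\
Frictionless step of \cite{shenlee}; nested update of \cite{jiang} & $\tau/h-1/2$ & $\diag(1,-1)$\\
Randomized Verlet \eqref{eqn:step} & $(\tau_1+\tau_2-h)/(2h)$ & $\diag(0,-1)$\\ \hline
\end{tabular}
\end{center}
In each case $\det\E M$ is an even polynomial in $w$ equal to $1+\cO(w^3)$, which gives the determinant condition. Constants in this section may depend on the integrator.

\subsection{Random Temperature}
By the \emph{schedule} of a run we mean the locations of its refreshments and the times $t$ of its closing moves. Given the schedule and the quadrature times, the output coordinates are independent centered Gaussians, and those with equal curvature have equal variance. Fluctuations of this variance can be detected by a single test function.

\begin{lemma}[Scale mixtures]\label{lem:mix}
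If $X\mid S\sim\cN(0,SI_n)$, then $\TV(\mathrm{Law}(X),\cN(0,I_n))\ge c\,\E\min\{1,n(S-1)^2\}$.
\end{lemma}
\begin{proof}
The function $g(x)=(e|x|^2/n)^{n/2}e^{-|x|^2/2}$ takes values in $[0,1]$, and a Gamma integral gives
\[\E[g(X)\mid S]=c_n\Big(1-\Big(\frac{S-1}{S+1}\Big)^2\Big)^{n/2},\qquad c_n=\Big(\frac e{2n}\Big)^{n/2}\frac{\Gamma(n)}{\Gamma(n/2)}\,.\]
By Stirling's formula $c_n\to1/\sqrt2$, so $\inf_nc_n>0$. Subtract this expression from its value at $S=1$, and use $|S-1|/(S+1)\ge\frac13\min\{1,|S-1|\}$.
\end{proof}

\begin{lemma}[Fluctuation of the variance]\label{lem:fluct}
There is $\delta\in(0,1)$ with the following property. Let $w\le\delta$ and $1/(\delta w)\le m\le\delta^2/w^4$. Fix a schedule that ends with $m$ integrator steps, possibly followed by a closing move. Suppose that the refreshments after these steps satisfy $\sum_{j=1}^m(1-\eta_j^2)\le\delta$, where $\eta_j=1$ if there is none. Then the variance $S$ of the output $\sqrt\sigma x$, given the quadrature times, satisfies
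\[\mathbb P\big(|S-1|\ge\sqrt{\delta m}\,w^2\big)\ge1/2\,.\]
\end{lemma}
\begin{proof}
Implied constants here do not depend on $\delta$. Put $\varsigma=\sqrt m\,w^2\le\delta$. Condition on the quadrature times before the last $m$ steps, and let $\Sigma$ be the covariance of $u$ at that moment. Let $M_j$ be the matrix of step $j$ multiplied on the left by $\diag(1,\eta_j)$, and let $C_j$ be the covariance of the noise added by this step and its refreshment. Then $\sum_j\|C_j\|=\cO(\delta)$. The output is $b^\top u$ plus noise of variance $s_0$, with fixed $b=e_1+\cO(w)$ and $s_0\le w^2$. Hence
\[S=\ell_0^\top\Sigma\ell_0+Q,\qquad Q=s_0+\sum_{j=1}^m\ell_j^\top C_j\ell_j,\qquad \ell_j=(M_m\cdots M_{j+1})^\top b\,.\]

The traceless part $J$ of $\E M$ equals $\sin(w)R_{\pi/2}+\cO(w^3)$ and satisfies $J^2=-(\det J)I$. So for some $\phi=w+\cO(w^3)$ and all $j\le m$,
\[(\E M)^j=(\det\E M)^{j/2}\big(\cos(j\phi)I+\sin(j\phi)J/\sqrt{\det J}\big)=R_{j\phi}+\cO(\delta)\,.\]
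Since $\sum_i\|\E M_i-\E M\|=\cO(\delta)$, any product of $j$ consecutive matrices $\E M_i$ is also $R_{j\phi}+\cO(\delta)$.

Expand $\ell_j$ in the independent centered matrices $M_i-\E M_i=w^2(s_iA+\cO(\delta))$. Terms with different sets of centered factors are orthogonal in $L^2$, and a term with $k\ge1$ such factors has norm at most $(Cw^2)^k$. Writing $\Gamma$ for the sum of the terms of $\ell_0$ with $k=1$, we get
\[\E|\ell_j-\E\ell_j|^2=\cO(\varsigma^2),\qquad \E|\ell_0-\E\ell_0-\Gamma|^2=\cO(\varsigma^4)\,.\]
Let $\bar Q=\cO(\delta)$ be $Q$ with each $\ell_j$ replaced by its mean. Then $\E|Q-\bar Q|=\cO(\delta\varsigma)$.

The vector $\Gamma$ is a sum of independent centered terms $w^2(s_ja_j+\cO(\delta))$, where $a_j=R_{(j-1)\phi}^\top AR_{(m-j)\phi}^\top e_1$. Write $A=\diag(\alpha+\beta,\alpha-\beta)$ with $\beta\ne0$. Identifying $\R^2$ with $\mathbb C$,
\[a_j=\alpha e^{\mathrm i(m-1)\phi}+\beta e^{\mathrm i(2j-m-1)\phi}\,.\]
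The averages of $e^{2\mathrm ij\phi}$ and $e^{4\mathrm ij\phi}$ over $j$ are $\cO(1/(mw))=\cO(\delta)$. Therefore $\frac1m\sum_ja_ja_j^\top\succeq(\beta^2/2-\cO(\delta))I$, and $\mathrm{Cov}(\Gamma)\succeq c\varsigma^2I$ for small $\delta$. The multivariate Berry--Esseen theorem \cite{bentkus} bounds the Gaussian approximation error on convex sets by a constant times the sum of the standardized third absolute moments, which is $\cO(m^{-1/2})=\cO(\delta)$. The $r$-neighborhood of the boundary of a planar convex set is a difference of two convex sets, and has standard Gaussian measure $\cO(r)$. Thus, for every convex set $\mathcal C$,
\begin{equation}\label{eqn:anti}
\mathbb P\big(\mathrm{dist}(\E\ell_0+\Gamma,\partial\mathcal C)\le r\big)=\cO(r/\varsigma+\delta)\,.
\end{equation}

Take $r=\sqrt\delta\,\varsigma$. By Markov's inequality, outside an event of probability $\cO(\sqrt\delta)$ we have $|Q-\bar Q|\le r$, $|\ell_0-\E\ell_0-\Gamma|\le r$ and $|\ell_0|\le2$. If also $|S-1|\le r$, then multiplying $\ell_0$ by $1+\cO(r)$ puts it on the boundary of $\mathcal C=\{\ell:\ell^\top\Sigma\ell\le1-\bar Q\}$. By \eqref{eqn:anti}, $\mathbb P(|S-1|\le r)=\cO(\sqrt\delta)$, which is below $1/2$ for small $\delta$.
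\end{proof}

\subsection{Cost of Low Dissipation}
Stiff coordinates need enough dissipation to remove these fluctuations, whereas a flat coordinate needs little dissipation in order to travel. We put both in one target.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix an integrator of midpoint type. There are $c,C>0$ such that for $d\ge2$ and $\kappa\ge C$, some quadratic $f$ with all $\sigma_i\in[\mu,L]$ has the following properties for every $h\le2/\sqrt L$.
\begin{enumerate}
\item[(i)] If $\gamma\le c\sqrt L$, then Algorithm \ref{alg} satisfies $\TV(\rho_K,\pi_x)\ge\min\{1,\theta\}/C$ for all $K\ge1$.
\item[(ii)] Suppose that Algorithm \ref{alg} or the damped sampler has total variation error at most $\epsilon\le c$. Then $N\ge(\kappa^2d/\epsilon)^{1/3}/C$ if $\gamma\le c\sqrt L$, and $N\ge\kappa/C$ otherwise.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\sigma_1=\mu$ and $\sigma_2=\dots=\sigma_d=\delta^2L/16$, with $\delta$ from Lemma \ref{lem:fluct}. Let $m_*=\min\{N,1/a\}$.

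The stiff coordinates have $w\le\delta/2$. Put $m=\lfloor\min\{\delta m_*/2,\delta^2/w^4\}\rfloor$. There is $C_1$ such that $m\ge1/(\delta w)$ whenever $m_*h\sqrt L\ge C_1$. The schedule meets the hypothesis of Lemma \ref{lem:fluct} with probability at least $1/2$. Indeed, $\mathbb P(n\ge m)\ge1-ma$ in Algorithm \ref{alg}, and $\E\sum_j(1-\eta_j^2)=ma\le\delta/2$ for the damped sampler. Lemmas \ref{lem:mix} and \ref{lem:fluct} give
\begin{equation}\label{eqn:stiff}
\TV\ge c\min\{1,\,dm_*L^2h^4\}\qquad\text{if }m_*h\sqrt L\ge C_1\,.
\end{equation}
For Algorithm \ref{alg} we have $m_*=1/(\gamma h)$, so this proves (i).

For the flat coordinate, let $w=h\sqrt\mu$. Fix a schedule with $N'$ steps and refreshment parameters $\eta_1,\dots,\eta_{N'}$, where $\eta_j=0$ after a closing move. Let $V_j=\E[uu^\top]$ after step $j$ and its refreshment, so that $V_0=\diag(1/\kappa,1)$. Each step multiplies $\max\{1,\|V_j\|\}$ by at most $1+Cw^2$. If $N'w^2\le1$, the $V_j$ are therefore bounded, and
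\[V_j^{11}\le V_{j-1}^{11}+2w|V_{j-1}^{12}|+Cw^2,\qquad |V_j^{12}|\le\eta_j\big(|V_{j-1}^{12}|+Cw\big)\,.\]
Iterating and using Chebyshev's inequality, the output satisfies
\[\mathbb P(|u_1|\ge1\mid\text{schedule})\le1/\kappa+Cw^2T,\qquad T=\sum_{1\le i\le j\le N'}\eta_i\cdots\eta_{j-1}\,.\]
Since $T\ge N'$, this bound also holds when $N'w^2>1$. In Algorithm \ref{alg}, $\E T=K/a^2$. In the damped sampler the $\eta_j$ are independent with mean at most $1-a/2$. In both cases $\E T\le2Nm_*$. The event $|u_1|\ge1$ has probability above $0.3$ under the target, so for $\kappa\ge10$ an error of at most $0.1$ forces
\begin{equation}\label{eqn:flat}
\mu h^2Nm_*\ge c\,.
\end{equation}

If $\gamma>c\sqrt L$, then \eqref{eqn:flat} gives $N\gtrsim\gamma/(\mu h)\gtrsim\kappa$. Otherwise \eqref{eqn:stiff} applies: either $m_*h\sqrt L=\sqrt L/\gamma$, or $m_*=N$ and $m_*h\sqrt L\gtrsim\sqrt\kappa$ by \eqref{eqn:flat}. Thus $dm_*L^2h^4\lesssim\epsilon$, and
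\[N^3\ge\frac{(Nm_*)^2}{m_*}\gtrsim\frac1{\mu^2h^4m_*}\gtrsim\frac{\kappa^2d}{\epsilon}\,.\qedhere\]
\end{proof}

\begin{remark}
Deterministic Verlet conserves a modified energy on quadratics and retains the $\sqrt\kappa$ rate there \cite{jiang}. Randomizing the quadrature time therefore loses a power of $\kappa$, already in dimension two.
\end{remark}

\section{General Strongly-Convex, Smooth Potentials}
We now analyze Algorithm \ref{alg} with the step \eqref{eqn:step}. Constants are universal. Rescaling space and time by $\sqrt L$, we take $L=1$ in all lemmas and proofs. We assume that $dh^4$ is below a small constant, which holds whenever $\gamma\le1$ and $\theta$ is small.

The step approximates the Hamiltonian flow $\Phi_s$ of the smoothed potential $F(x)=\E f(x+h\zeta_1)$, which satisfies $\mu I\preceq\nabla^2F\preceq I$ and $|\nabla F-\nabla f|\le h\sqrt d$. Define
\[U(z)=F(x)-\min F+\tfrac12|v|^2+d,\qquad\bar\pi\propto e^{-U}\,,\]
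so that $|v|^2+|\nabla F(x)|^2+d\le2U$. We write $\Ent(\cdot)$ for the KL divergence from $\bar\pi$, or from its position marginal $\bar\pi_x$. We use repeatedly the entropy inequality
\begin{equation}\label{eqn:dv}
\E_\nu g\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^g\,.
\end{equation}
Convexity of $F$ and a dilation by $2$ about its minimizer give $\E_{\bar\pi}e^{U/2}\le e^{Cd}$. Hence
\begin{equation}\label{eqn:moment}
\E_\nu U\le2\,\Ent(\nu)+Cd\,.
\end{equation}

\subsection{Energy Error}
We regard $\omega=(\tau_1,\tau_2,y_1,y_2)$ as the randomness of a step. The advantage is that for fixed query points $y$, the map $\Psi_y$ preserves volume. Let $\mathbb P_z$ be the law of $\omega$ at $z$, with expectation $\E_z$. View $\zeta_j=(y_j-\hat x_{\tau_j}(z))/h$ as a function of $(z,\omega)$, write $\zeta=(\zeta_1,\zeta_2)$, and set
\[W(z,\omega)=U(z)+\tfrac12|\zeta|^2,\qquad \cE(z,\omega)=\big(\Phi_{-h}(\Psi_y(z)),\omega\big),\qquad \Delta=W\circ\cE-W\,.\]
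The measure $\Pi=\bar\pi(dz)\mathbb P_z(d\omega)$ has density proportional to $e^{-W}$ with respect to $p_1(\tau_1)p_2(\tau_2)\,dz\,d\omega$. The bijection $\cE$ preserves the latter measure. Note also that $\E_zW^2\le CU^2$ and $\E_\Pi e^{W/2}\le e^{Cd}$.

On phase space we use the norm $\|(x,v)\|_h=|x|/h+|v|$. For $|s|\le h$, the difference between $\Phi_s$ and the free flight $(x,v)\mapsto(x+sv,v)$ is $\cO(h^2)$-Lipschitz in this norm. The exact path from $z$ stays within $\cO(h^3\sqrt U)$ of $\hat x_s(z)$. Both facts follow from the integral form of the dynamics. By the choice of $p_1$ and $p_2$,
\[\frac h2\E_z\nabla f(y_1)=\int_0^h\Big(1-\frac sh\Big)\nabla F(\hat x_s)\,ds,\qquad\frac h2\E_z\nabla f(y_2)=\int_0^h\frac sh\nabla F(\hat x_s)\,ds\,.\]
Let $n_j=\nabla f(y_j)-\E_z\nabla f(y_j)$. Since $|y_j-x|\le Ch\sqrt W$, we have $|n_j|\le Ch\sqrt W$. In the norm $\|\cdot\|_h$,
\begin{equation}\label{eqn:local}
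\Psi_y(z)-\Phi_h(z)=-\frac h2\big(hn_1,\;n_1+n_2\big)+\cO(h^4\sqrt W)\,.
\end{equation}

\begin{lemma}[Energy error]\label{lem:energy}
At every point,
\[|\Delta|+|U\circ\cE-U|\le Ch^2W,\qquad|\Delta\circ\cE-\Delta|\le Ch^4W,\qquad|\E_z\Delta|\le Ch^4U\,.\]
\end{lemma}
\begin{proof}
Let $\xi=(\xi_x,\xi_v)=\Phi_{-h}(\Psi_y(z))-z$. For fixed $y$, the map $\Psi_y$ is a free flight plus a constant, so $\xi$ is $\cO(h^2)$-Lipschitz in $z$. Applying $\Phi_{-h}$ to the two points in \eqref{eqn:local} gives
\begin{equation}\label{eqn:xi}
\xi=\frac h2\big(hn_2,\;-n_1-n_2\big)+\cO(h^4\sqrt W),\qquad\|\xi\|_h\le Ch^2\sqrt W\,.
\end{equation}
Under $\cE$, the vector $\zeta_j$ changes by $-(\xi_x+\tau_j\xi_v)/h+\cO(h|\xi_x|)$. Taylor expansion yields
\begin{equation}\label{eqn:Delta}
\Delta=\nabla F(x)\cdot\xi_x+v\cdot\xi_v-\frac1h\sum_{j=1}^2\zeta_j\cdot(\xi_x+\tau_j\xi_v)+\cO(h^4W)\,.
\end{equation}
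The same formula without the sum holds for $U\circ\cE-U$, and the first bound follows. Applying $\cE$ changes $\xi$ by $\cO(h^4\sqrt W)$ in $\|\cdot\|_h$, and changes $(\nabla F(x),v,\zeta)$ by $\cO(h^2\sqrt W)$. This gives the second bound.

For the third, insert \eqref{eqn:xi} in \eqref{eqn:Delta}. The $n_j$ and $\zeta_j$ are centered, and $(\tau_1,\zeta_1)$ is independent of $(\tau_2,\zeta_2)$. Therefore
\[\E_z\Delta=\tfrac12\E_z[\tau_1\,\zeta_1\cdot\nabla f(y_1)]-\tfrac12\E_z[(h-\tau_2)\,\zeta_2\cdot\nabla f(y_2)]+\cO(h^4U)\,.\]
The two expectations cancel because $s\,p_1(s)=(h-s)\,p_2(s)$.
\end{proof}

The backward error $\Delta^*=\Delta\circ\cE^{-1}$ equals $\Delta+\cO(h^4W)$, so it too satisfies $|\Delta^*|\le Ch^2W$ and $|\E_z\Delta^*|\le Ch^4U$. Typically it is smaller than this pointwise bound by a factor $\sqrt d$. To show this we apply Creutz's identity \cite{creutz} to the iterates of $\cE$: by volume preservation,
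\begin{equation}\label{eqn:creutz}
\E_\Pi\exp(W-W\circ\cE^k)=1\qquad\text{for all }k\in\mathbb Z\,.
\end{equation}

\begin{lemma}[Concentration]\label{lem:tail}
For $r\ge1$, outside a set of $\Pi$-measure $3e^{-r}$, we have $W\le C(d+r)$ and $|\Delta^*|\le Ch^2\sqrt{r(d+r)}$.
\end{lemma}
\begin{proof}
The bound on $W$ fails with probability at most $e^{-r}$, by its exponential moment. Let $1\le k\le h^{-2}$. Lemma \ref{lem:energy} gives $W\circ\cE^j\le CW$ for $|j|\le k$, and then $|\Delta\circ\cE^j-\Delta^*|\le Ckh^4W$. Summing over $j$,
\[W\circ\cE^{\pm k}-W=\pm k\Delta^*+\cO(k^2h^4W)\,.\]
By \eqref{eqn:creutz} and Markov's inequality, $|\Delta^*|\le r/k+Ckh^4W$ outside a set of measure $2e^{-r}$. Take $k=\lfloor h^{-2}\sqrt{r/(d+r)}\rfloor$, which is positive because $dh^4$ is small.
\end{proof}

\subsection{Entropy Production}
Let $\mathsf P$ be the Markov kernel of \eqref{eqn:step}. A step changes the relative entropy by the mean energy error, minus an information term that arises when $\omega$ is forgotten. Discarding this term would only give $\Ent\lesssim\theta$, and so total variation error $\sqrt\theta$. The next lemma shows that the two terms nearly cancel.

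\begin{lemma}[Heating]\label{lem:heat}
There is $C_0$ such that for $C_0dh^4\le\delta\le1/3$ and every law $\nu$ on $\R^{2d}$,
\[\Ent(\nu\mathsf P)\le(1+3\delta)\,\Ent(\nu)+C(dh^4)^2/\delta\,.\]
\end{lemma}
\begin{proof}
Assume $\Ent(\nu)<\infty$. Put
\[\vartheta=dh^4/\delta,\qquad\Lambda=c_1d/\vartheta,\qquad\chi(z)=\Lambda/(\Lambda+U(z))\,.\]
We will choose $c_1$ small and then $C_0$ large; constants $C$ in the proof depend on neither. The cutoff $\chi$ serves to control the tails. We use one elementary fact. If $X\ge0$ satisfies $X\le\min\{r/4,br^2\}$ outside an event of probability $3e^{-r}$ for each $r\ge1$, then
\begin{equation}\label{eqn:fact}
\|e^X-1\|_{L^2}\le Cb\,.
\end{equation}
This follows from $e^X-1\le Xe^X$ by summing over integers $r$.

\emph{Decomposition.} Let $Z\sim\nu$, $\omega\sim\mathbb P_Z$ and $(\bar Z,\omega)=\cE(Z,\omega)$. The law $\bar\nu$ of $\bar Z$ has $\Ent(\bar\nu)=\Ent(\nu\mathsf P)$, since $\Phi_h$ preserves $\bar\pi$. Compute $\KL(\mathrm{Law}(\bar Z,\omega)\|\Pi)$ in two ways, by volume preservation and by the chain rule:
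\[\Ent(\nu)+\E\Delta(Z,\omega)=\Ent(\bar\nu)+\E\,\KL\big(\mathrm{Law}(\omega\mid\bar Z)\,\|\,\mathbb P_{\bar Z}\big)\,.\]
All terms are finite by \eqref{eqn:moment}. Bound the last term from below by \eqref{eqn:dv} with $g=\chi(\bar Z)\Delta^*(\bar Z,\cdot)$. As $\Delta^*(\bar Z,\omega)=\Delta(Z,\omega)$, we obtain
\begin{equation}\label{eqn:split}
\Ent(\bar\nu)\le\Ent(\nu)+\E[(1-\chi(\bar Z))\Delta(Z,\omega)]+\E_{\bar\nu}G,\qquad G(z):=\log\E_ze^{\chi(z)\Delta^*}\,.
\end{equation}

\emph{The middle term.} By Lemma \ref{lem:energy}, $|\chi(\bar Z)-\chi(Z)|\le Ch^2W/(\Lambda+U)$. Replacing $\chi(\bar Z)$ with $\chi(Z)$ and conditioning on $Z$, the middle term of \eqref{eqn:split} is at most $\E_\nu G_1$, where $G_1=Ch^4U^2/(\Lambda+U)$. Outside the exceptional set of Lemma \ref{lem:tail},
\[G_1/\delta\le C\min\{\vartheta r,\;\vartheta^2r^2/c_1\}\,.\]
For small $\vartheta$, \eqref{eqn:dv} and \eqref{eqn:fact} give
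\begin{equation}\label{eqn:G1}
\E_\nu G_1\le\delta\,\Ent(\nu)+C\delta\vartheta^2/c_1\,.
\end{equation}

\emph{The mean of $G$.} Let $\varrho(z)=\E_ze^{\Delta^*}$. Then $\E_{\bar\pi}\varrho=1$ by \eqref{eqn:creutz} with $k=-1$, and $1-\varrho\le-\E_z\Delta^*\le Ch^4U$. Jensen's inequality gives $G\le\chi\log\varrho\le\chi(\varrho-1)$. Hence
\begin{equation}\label{eqn:Gmean}
\E_{\bar\pi}G\le\E_{\bar\pi}[(1-\chi)(1-\varrho)]\le Ch^4\,\E_{\bar\pi}U^2/\Lambda\le C\delta\vartheta^2/c_1\,.
\end{equation}

\emph{The fluctuation of $G$.} Write $s=\chi\Delta^*$. Where $|\zeta|^2\le8U$, we have $|s|\le C_1h^2\Lambda$ for a universal $C_1$, so
\[e^s\le s+e^{s^2}\le s+e^Q,\qquad Q:=\min\{|\Delta^*|,C_1h^2\Lambda\}^2\,.\]
Where $|\zeta|^2>8U\ge8d$, we have $|s|\le Ch^2|\zeta|^2$, so
\[e^s-s-1\le s^2e^{|s|}\le Ch^4e^{|\zeta|^2/8}\le Ch^4e^{|\zeta|^2/4-d}\,.\]
The right side has mean at most $Ch^4$. Together these give $e^G\le Ch^4U+\E_ze^Q\le e^{Ch^4U}\E_ze^Q$. Also $G\ge\E_zs\ge-Ch^4U$. Since $1/\delta\ge1$, Jensen's inequality yields
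\[e^{|G|/\delta}\le\E_ze^X,\qquad X:=(Ch^4U+Q)/\delta\,.\]
Outside the exceptional set of Lemma \ref{lem:tail}, $Q\le Ch^4(dr+r\min\{r,\Lambda\})$. Using $h^4\Lambda/\delta=c_1$, we get
\[X\le C\min\{(\vartheta+c_1)r,\;\vartheta r^2\}\,.\]
Now fix $c_1$ and $C_0$ so that \eqref{eqn:fact} applies here and above. From $e^s\le1+s+(e^{|s|}-1)^2$ and \eqref{eqn:Gmean},
\[\E_{\bar\pi}e^{G/\delta}\le1+\E_{\bar\pi}G/\delta+\E_\Pi(e^X-1)^2\le1+C\vartheta^2/c_1\,.\]
By \eqref{eqn:dv}, $\E_{\bar\nu}G\le\delta\,\Ent(\bar\nu)+C\delta\vartheta^2/c_1$. With \eqref{eqn:split} and \eqref{eqn:G1}, this gives
\[(1-\delta)\,\Ent(\bar\nu)\le(1+\delta)\,\Ent(\nu)+C\delta\vartheta^2/c_1\,,\]
and the claim follows because $(1+\delta)/(1-\delta)\le1+3\delta$.
\end{proof}

\subsection{Dissipation}\label{sec:diss}
We next show that each refreshment removes a fixed fraction of the entropy. The transport test function of \cite{lu} is too rough to absorb numerical errors in position. We avoid these errors by joining consecutive numerical positions with exact trajectories, so that only the velocity jumps.

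For fixed $x$, let $\Xi_x(p)$ be the displacement in position under $\Phi_h$ from $(x,p)$, divided by $h$. The map $\Xi_x-\id$ is $\cO(h^2)$-Lipschitz. Hence $\Xi_x$ is a $C^1$ diffeomorphism, and $\Xi_x^{-1}-\id$ is also $\cO(h^2)$-Lipschitz.

\begin{lemma}[Exact interpolation]\label{lem:interp}
Let $(x',v')=\Psi_y(z)$, $P_0=\Xi_x^{-1}((x'-x)/h)$ and $(Y_s,P_s)=\Phi_s(x,P_0)$, so that $Y_0=x$ and $Y_h=x'$. Then $|Y_s-\hat x_s(z)|\le Ch^3\sqrt W$ on $[0,h]$, and
\[P_0=v-\frac h2n_1+\cO(h^4\sqrt W),\qquad P_h=v'+\frac h2n_2+\cO(h^4\sqrt W)\,.\]
\end{lemma}
\begin{proof}
By \eqref{eqn:local}, $(x'-x)/h=\Xi_x(v)-\frac h2n_1+\cO(h^4\sqrt W)$. Applying $\Xi_x^{-1}$ gives the formula for $P_0$. Comparison with free flight then gives $(Y_s,P_s)-\Phi_s(z)=-\frac h2(sn_1,n_1)+\cO(h^4\sqrt W)$ in $\|\cdot\|_h$. This bounds $Y_s-\hat x_s(z)$, and subtracting \eqref{eqn:local} at $s=h$ gives the formula for $P_h$.
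\end{proof}

\begin{lemma}[Velocity perturbation]\label{lem:perturb}
Let $b:\R^d\to\R^d$ be $C^1$ and $\lambda$-Lipschitz, with $k\ge1$ and $k\lambda\le1/2$. For any law $\nu$ on $\R^d$ and $\cN=\cN(0,I_d)$,
\[\KL((\id+b)_\#\nu\|\cN)\le(1+1/k)\,\KL(\nu\|\cN)+k\,(\E_\nu|b|^2+2d\lambda^2)\,.\]
\end{lemma}
\begin{proof}
Assume $\KL(\nu\|\cN)<\infty$. For $|s|\le k$, change of variables and the series for $\log\det$ give
\[0\le\KL((\id+sb)_\#\nu\|\cN)\le\KL(\nu\|\cN)+s\,\E_\nu[v\cdot b-\mathrm{div}\,b]+s^2\big(\tfrac12\E_\nu|b|^2+d\lambda^2\big)\,.\]
Add $1/k$ times the case $s=-k$ to the case $s=1$.
\end{proof}

We recall the theorems of Brenier, McCann and Talagrand in the form we need \cite{villani}. Let $\hat q$ be a positive probability density on $\R^d$ with $\Ent(\hat q)<\infty$. There is a convex $\varphi:\R^d\to\R$ with $(\nabla\varphi)_\#\hat q=\bar\pi_x$. At almost every $x$ it has a second-order Taylor expansion, and
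\begin{equation}\label{eqn:ot}
\hat q(x)=\bar\pi_x(\nabla\varphi(x))\det\nabla^2\varphi(x),\qquad\E_{\hat q}|x-\nabla\varphi(x)|^2\le\frac2\mu\Ent(\hat q)\,.
\end{equation}

\begin{lemma}[One iteration]\label{lem:iter}
There is $c>0$ such that if $\gamma\le c\sqrt\mu$, $\theta\le c$, and $\rho_{k-1}$ has a positive density, then
\[\Ent(\rho_k)\le\tfrac34\Ent(\rho_{k-1})+C(\theta^2+dh^4)\,.\]
\end{lemma}
\begin{proof}
Assume $\Ent(\rho_{k-1})<\infty$ and put $\beta=1/100$. Let $Z=(X,V)\sim\nu$ be the state before the closing move. With $\nu_0=\rho_{k-1}\otimes\cN$,
\begin{equation}\label{eqn:resolvent}
\nu=\sum_{j\ge0}a(1-a)^j\nu_0\mathsf P^j=a\nu_0+(1-a)\nu\mathsf P\,.
\end{equation}
For the analysis, take one more step $(X',V')=\Psi_y(Z)$ with fresh randomness $\omega$, and interpolate it by $(Y_s,P_s)$ as in Lemma \ref{lem:interp}. Let $\tilde\nu$ be the law of $(Y_t,P_t)$, where $t$ is the uniform time of the closing move. Let $q$ and $\tilde q$ be the position marginals of $\nu$ and $\tilde\nu$.

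\emph{The total entropy barely grows.} Lemma \ref{lem:heat} applies with $\delta=\beta a/3$, because $dh^4=a\theta$. It gives
\[\Ent(\nu_0\mathsf P^j)\le(1+\beta a)^j\big(\Ent(\rho_{k-1})+Cja\theta^2\big)\,.\]
By convexity of $\Ent$, we get $\Ent(\nu)\le(1-\beta)^{-1}\Ent(\rho_{k-1})+C\theta^2$. For fixed $(x,\tau_1,\zeta_1)$, the map $v\mapsto P_0-v$ is $\cO(h^2)$-Lipschitz, and $|P_0-v|\le Ch^2\sqrt W$. Apply Lemma \ref{lem:perturb} conditionally, with parameter $1/\beta$, and use \eqref{eqn:moment}:
\[\Ent(\tilde\nu)\le\Ent(\mathrm{Law}(X,P_0))\le(1+\beta)\Ent(\nu)+Ch^4(d+\Ent(\nu))\,.\]
For small $h$, it follows that $\Ent(\nu)$, $\Ent(\tilde\nu)$ and $\theta^2$ are all at most
\[D:=1.04\,\Ent(\rho_{k-1})+C(\theta^2+dh^4)\,.\]

\emph{A transport inequality along the trajectory.} Take $\varphi$ from \eqref{eqn:ot} for the mixture $\hat q=(1-\beta)\tilde q+\beta q$, which is positive since $q\ge a\rho_{k-1}$. Let $\psi=\frac12|x|^2-\varphi$. Including $q$ in the mixture controls $\nabla\psi$ at the endpoints of the step: since $\mathrm{Law}(X')\le2q\le2\hat q/\beta$ by \eqref{eqn:resolvent},
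\begin{equation}\label{eqn:ends}
\E|\nabla\psi(X)|^2+\E|\nabla\psi(X')|^2\le CD/\mu\,.
\end{equation}
Define
\[g(x)=\log\frac{\hat q(x)}{\bar\pi_x(x)},\qquad\ell(x,v)=v^\top(I-\nabla^2\varphi(x))v+\log\det\nabla^2\varphi(x)\,.\]
Convexity of $F$ and \eqref{eqn:ot} give $\nabla\psi\cdot\nabla F\ge F-F\circ\nabla\varphi=g-\log\det\nabla^2\varphi$ almost everywhere.

The function $s\mapsto\psi(Y_s)$ is semiconcave, because $\varphi$ is finite and convex and $Y$ is $C^2$. So the increment of its derivative is at most the integral of its pointwise second derivative. The laws of $X$, $X'$ and $Y_t$ have densities. Hence, almost surely, $\psi$ is differentiable at both endpoints, and for almost every $s$,
\[\frac{d^2}{ds^2}\psi(Y_s)=P_s^\top\nabla^2\psi(Y_s)P_s-\nabla\psi(Y_s)\cdot\nabla F(Y_s)\le\ell(Y_s,P_s)-g(Y_s)\,.\]
Consequently
\[\mathcal I:=\frac1h\E\big[\nabla\psi(X')\cdot P_h-\nabla\psi(X)\cdot P_0\big]\le\E_{\tilde\nu}\ell-\E_{\tilde q}g\,.\]
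A Gaussian integral gives $\int e^{\ell(x,v)/2}\cN(dv)=1$. By \eqref{eqn:dv}, $\E_{\tilde\nu}\ell\le2\KL(\tilde\nu\|\tilde q\otimes\cN)\le2D-2\Ent(\tilde q)$. Next, $\E_{\tilde q}g=\Ent(\tilde q)-\KL(\tilde q\|\hat q)$. Comparing KL with the $\chi^2$ and Hellinger distances,
\[\KL(\tilde q\|\hat q)\le\int\frac{(\tilde q-\hat q)^2}{\hat q}\le\beta\int\frac{(q-\tilde q)^2}{q+\tilde q}\le2\beta\int(\sqrt q-\sqrt{\tilde q})^2\le4\beta\big(\Ent(q)+\Ent(\tilde q)\big)\le8\beta D\,.\]
We conclude that
\begin{equation}\label{eqn:virial}
3\,\Ent(\tilde q)\le2.08\,D+|\mathcal I|\,.
\end{equation}

\emph{The boundary term is small.} Substitute the formulas of Lemma \ref{lem:interp} in $\mathcal I$. The term with $n_1$ has mean zero, because $n_1$ is centered given $Z$. The term with $n_2$ has mean zero, because $n_2$ is centered given $(Z,\tau_1,\zeta_1)$, which determines $X'$. With $\phi(x,v)=\nabla\psi(x)\cdot v$, \eqref{eqn:ends} and \eqref{eqn:moment} give
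\[h|\mathcal I|\le|\E_{\nu\mathsf P}\phi-\E_\nu\phi|+C\sqrt{D/\mu}\;h^4\sqrt{d+D}\,.\]
As $\E_{\nu_0}\phi=0$, \eqref{eqn:resolvent} gives $\E_{\nu\mathsf P}\phi-\E_\nu\phi=\frac a{1-a}\E_\nu\phi$. By \eqref{eqn:dv}, $\E\,|\E[V\mid X]|^2\le2D$, so $|\E_\nu\phi|\le CD/\sqrt\mu$. Finally $h^4\sqrt{d+D}=a\theta\sqrt{d+D}/d\le2a\sqrt D$. Hence $|\mathcal I|\le C\gamma D/\sqrt\mu$, and for small $c$, \eqref{eqn:virial} gives $\Ent(\tilde q)\le0.7D$.

\emph{The closing move.} Let $\zeta'=\Xi_{Y_t}^{-1}((x_k-Y_t)/h)$, so that $x_k$ is exactly the position of $\Phi_h(Y_t,\zeta')$. By Lemma \ref{lem:interp}, both $(x_k-Y_t)/h$ and $\Xi_{Y_t}(\zeta_0)$ equal
\[\zeta_0-\tfrac h2\nabla f(X)+\cO\big(h^2(\sqrt W+|\zeta_0|)\big)\,.\]
Given $(Z,\omega,t)$, the map $\zeta_0\mapsto\zeta'-\zeta_0$ therefore has size $\cO(h^2(\sqrt W+|\zeta_0|))$, and it is $\cO(h^2)$-Lipschitz. Data processing, the chain rule and Lemma \ref{lem:perturb} applied to $\cN$ yield
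\[\Ent(\rho_k)\le\Ent(\mathrm{Law}(Y_t,\zeta'))\le\Ent(\tilde q)+Ch^4(d+D)\le0.71D+Cdh^4\,.\]
Since $0.71\times1.04<3/4$, the proof is complete.
\end{proof}

\subsection{Gradient Complexity}
It remains to remove the smoothing without losing a power of $\kappa$.

\begin{lemma}[Smoothing bias]\label{lem:smooth}
$\TV(\bar\pi_x,\pi_x)\le C(h^2\sqrt d+h^3d)$.
\end{lemma}
\begin{proof}
Let $f_s=f+s(F-f)$ and $\pi_s\propto e^{-f_s}$ for $s\in[0,1]$. Differentiating $\pi_s$ in $s$ bounds the distance by $\sup_s\mathrm{Var}_{\pi_s}(F-f)^{1/2}$. By the heat equation, $F-f=\mathrm{div}\,b$ with $b(x)=\frac12\int_0^{h^2}\E\nabla f(x+\sqrt r\zeta_1)\,dr$. This field is $h^2$-Lipschitz and satisfies $|b-\frac{h^2}2\nabla f_s|\le h^3\sqrt d$. Write
\[F-f=(\mathrm{div}\,b-b\cdot\nabla f_s)+\Big(b-\frac{h^2}2\nabla f_s\Big)\cdot\nabla f_s+\frac{h^2}2|\nabla f_s|^2\,.\]
Under $\pi_s$, integration by parts gives $\E|\nabla f_s|^2\le d$ and
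\[\E(\mathrm{div}\,b-b\cdot\nabla f_s)^2=\E\big[\mathrm{tr}((\nabla b)^2)+b^\top\nabla^2f_s\,b\big]\le Ch^4d\,.\]
The second term has $L^2$ norm at most $h^3d$. For the third, the Brascamp--Lieb inequality $\mathrm{Var}(g)\le\E[\nabla g^\top(\nabla^2f_s)^{-1}\nabla g]$ \cite{bl} gives $\mathrm{Var}(|\nabla f_s|^2)\le4\,\E[\nabla f_s^\top\nabla^2f_s\nabla f_s]\le4d$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
There are universal $c,C>0$ with the following property. Let $f\in C^2$ satisfy $\mu I\preceq\nabla^2f\preceq LI$, with minimizer $x^*$. Let $\rho_0=\cN(x_\circ,I_d/L)$ with $\mu|x_\circ-x^*|^2\le d$. If $\gamma\le c\sqrt\mu$ and $\theta\le c$, then Algorithm \ref{alg} with the step \eqref{eqn:step} satisfies
\[\TV(\rho_K,\pi_x)\le C\Big(\kappa\sqrt d\,(3/4)^{K/2}+\frac{dL^2h^3}{\gamma}+Lh^2\sqrt d\Big)\,.\]
\end{proposition}
\begin{proof}
The log-Sobolev inequality for $\bar\pi_x$ gives $\Ent(\rho_0)\le\frac1{2\mu}\E_{\rho_0}|\nabla F(x)-(x-x_\circ)|^2\le C\kappa^2d$. Every $\rho_k$ has a positive density, so Lemma \ref{lem:iter} gives $\Ent(\rho_K)\le C(\kappa^2d(3/4)^K+\theta^2+dh^4)$. Conclude with Pinsker's inequality, Lemma \ref{lem:smooth} and $h^3d\le\theta$.
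\end{proof}

\begin{corollary}[Sharp complexity]\label{cor:cost}
For $f$ and $\rho_0$ as in Proposition \ref{prop:upper} and $\epsilon\le1/2$, Algorithm \ref{alg} with the step \eqref{eqn:step} can be tuned to reach $\TV(\rho_K,\pi_x)\le\epsilon$ with an expected number of gradient queries
\[\cO\Big(\Big[\Big(\frac{\kappa^2d}{\epsilon}\Big)^{1/3}+\frac{\sqrt\kappa\,d^{1/4}}{\sqrt\epsilon}\Big]\log\frac{\kappa d}{\epsilon}\Big)\,.\]
Suppose that $d\ge2$, $\kappa\ge C$ and $1/(\kappa\sqrt d)\le\epsilon\le c$. Then the worst-case cost, optimized over $K$, $h\le2/\sqrt L$ and $\gamma\le c\sqrt L$, is of order $(\kappa^2d/\epsilon)^{1/3}$ up to the factor $\log(\kappa d/\epsilon)$.
\end{corollary}
\begin{proof}
Take $\gamma=c\sqrt\mu$, $K=\lceil C\log(\kappa d/\epsilon)\rceil$, and $h$ a small multiple of
\[\min\big\{(\epsilon\gamma/(dL^2))^{1/3},\;(\epsilon/(L\sqrt d))^{1/2}\big\}\,.\]
The expected cost is at most $3K/(\gamma h)$. The first term of the bound dominates exactly when $\epsilon\ge1/(\kappa\sqrt d)$, and Proposition \ref{prop:lower} matches it.
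\end{proof}

\begin{remark}
The two propositions also identify the bias itself. For $d\ge2$, $\kappa\ge C$, $\theta\le c$ and $\gamma\le\min\{c\sqrt\mu,Lh\sqrt d\}$, the worst-case limiting error is $\Theta(dL^2h^3/\gamma)$. In this range it is inversely proportional to the dissipation.
\end{remark}

\section{Discussion}
A randomized midpoint integrator needs dissipation of order $dL^2h^3/\epsilon$ to reach accuracy $\epsilon$. This turns the $\sqrt\kappa$ rate of the ideal dynamics into $\kappa^{2/3}$, and for the randomized Verlet step the Gaussian is already the worst target, up to a logarithm.

Some cases remain open. Our upper bound uses the predictor and the Gaussian perturbation in \eqref{eqn:step}, together with full refreshment; we have not proved it for sMC or for the damped sampler. The two bounds do not match for $\epsilon<1/(\kappa\sqrt d)$. The lower bound assumes constant parameters and a random error of order $h^2$ on quadratics. That error cancels in the antithetic update of \cite{jiang} and in the schemes of \cite{rrkn}, and it would be interesting to know whether potentials with rough Hessians force $\kappa^{2/3}$ for them as well.

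\end{document}
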